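# The Unavoidable Cost of Late Termination in Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal greedy algorithm (OGA) is a convenient tool for kernel regression with large samples. Its number of steps is often chosen to minimize an upper bound on the error, which leaves open whether superfluous steps do any harm on a given problem. We show that they always do. For every nonsingular kernel matrix and every regression function, with high probability, one of any two fits that are $k$ steps apart has in-sample error at least of order $\sigma^2k\log\log k/(n\log k)$. This order is exact: for some kernels, $k$ steps on pure noise use only $O(k\log\log k/\log k)$ degrees of freedom. As an application, the prediction-based termination rule of Xu, Lin, Fang, and Li has in-sample error at least $n^{-1/2}$, up to logarithms, for every continuous strictly positive definite kernel and every regression function covered by their rate theorem. For the Gaussian kernel on an interval, the same holds for the generalization error.

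**Key words and phrases:** Degrees of freedom; Greedy algorithms; Kernel methods; Lower bounds; Overfitting; Termination rules

## 1 Introduction

Stepwise methods are attractive for large data sets because one number, the length of the run, controls both the computing cost and the complexity of the fit. The danger of stopping too early is well understood. This paper concerns the danger of stopping too late.

Let $(y_i,x_i)$, $i=1,\dots,n$, be observations from

$$Y=f^*(X)+\varepsilon, \tag{1}$$

where $X$ lies in a compact set $\mathcal X\subset\mathbb R^p$, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2>0$. A continuous nonnegative definite kernel $K$ gives the sample dependent dictionary

$$D=\{K(x_i,\cdot)/\|K(x_i,\cdot)\|_n:\ i=1,\dots,n\}, \tag{2}$$

where $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$. OGA repeatedly selects the atom of $D$ most correlated with the residual and refits by least squares.

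Building on Barron et al. (2008), Xu et al. (2016) bounded the generalization error after $k$ steps by terms of order $1/k$ and $k\log n/n$. Balancing the two gives their prediction-based termination rule (PTR),

$$k^*=T\sqrt{n/\log n}, \tag{3}$$

and the rate $O(\sqrt{\log n/n})$. The term $k\log n/n$, however, only says how much noise $k$ steps *may* fit. One might hope that a favorable kernel, or a simple $f^*$, makes the later steps harmless. Their simulations even suggest this, since the test errors reported for $k=n$ are close to those for about ten steps. We therefore ask how much noise $k$ steps of OGA *must* fit.

A fixed $k$-dimensional model fits $k\sigma^2$ on average, and searching is usually expected to add to this. Ye (1998) and Tibshirani (2015) confirmed the expectation for subset selection with orthogonal designs. For general designs, Janson, Fithian, and Hastie (2015) showed that degrees of freedom can be very large, and Mikkelsen and Hansen (2018) represented them through boundary integrals. These works give no lower bound for OGA, which maximizes a correlation rather than the decrease in the residual sum of squares.

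In approximation theory, the sharp results of DeVore and Temlyakov (1996), Siegel and Xu (2022), and Li and Siegel (2024) describe how fast OGA fits a signal. Lower bounds on overfitting, such as those of Rakhlin and Zhai (2019) and Karhadkar et al. (2026), concern interpolants in particular function spaces.

We show that the answer to our question has order

$$\psi(k)=\frac{k\log\log k}{\log k}. \tag{4}$$

The lower bound needs no incoherence, eigenvalue, or smoothness assumption. It holds simultaneously for all regression functions and all parts of the path. A matching example shows that greedy search can fit less noise than a fixed model of the same size, by an unbounded factor, even when there is no signal. We then deduce that the in-sample error of PTR cannot improve on the exponent $1/2$, however easy the problem.

Two of our tools have precedents. Comparing a triangular matrix produced by a greedy method with a width goes back to Binev et al. (2011) and DeVore, Petrova, and Wojtaszczyk (2013), and Li and Siegel (2024) used volumes to analyze OGA. The preprint *Perturbed triangular matrices have high rank* (2026) obtains the order (4) for the rank of nearly triangular matrices, with examples built by rescaling blocks geometrically. Our Lemma 3 is a variant of that construction, and we claim no novelty for the matrix phenomenon. Our contribution is to extract such a matrix from an arbitrary noisy run and, conversely, to make a run on pure noise follow one.

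Section 2 presents the results and Section 3 discusses their limits. All proofs are deferred to the Appendix.

## 2 Late Termination in OGA-based Learning

### 2.1 The OGA Framework

We identify a function with its vector of values at $x_1,\dots,x_n$, and also write $\varepsilon$ for the noise vector. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$, so that $\|f\|_n^2=|f|^2/n$. Put

$$\|r\|_D=\max_{g\in D}|\langle r,g\rangle|.$$

**Algorithm 1** (OGA). Set $f_0=0$ and $r_0=y$. For $k=1,2,\dots$:

**a** Select $g_k\in D$ with $|\langle r_{k-1},g_k\rangle|=\|r_{k-1}\|_D$.

**b** With $P_k$ the orthogonal projection onto $\operatorname{span}\{g_1,\dots,g_k\}$, set $f_k=P_ky$ and $r_k=y-f_k$.

Ties may be broken in any way. If $\|r_k\|_D=0$, all later iterates equal the current one. When $|Y|\le M$, the output $\hat f_k$ is $f_k$ truncated to $[-M,M]$. With $\rho_X$ the law of $X$, the in-sample and generalization errors are

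$$\mathcal L_n(f)=\|f-f^*\|_n^2,\qquad \mathcal L(f)=\int(f-f^*)^2\,d\rho_X .$$

Throughout, $c$ and $C$ are positive constants that may change between appearances, and $q_k=\lfloor\psi(k)/20\rfloor$.

### 2.2 The Cost of Additional Steps

We measure the part of $D$ beyond its $q$ leading directions by

$$w_q^2=\max_\pi\sum_{i>q}\lambda_i\Big(\sum_{g\in D}\pi_g\,gg^T\Big), \tag{5}$$

where $\pi$ ranges over probability vectors and $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues. Our first result is deterministic.

**Proposition 1**—*There is an absolute constant $k_0$ such that, for every finite dictionary $D$, every $y$, every $j\ge0$, and every $k\ge k_0$,*

$$\min_{j\le i\le j+k}\|r_i\|_D^2\le\frac{8w_{q_k}^2}{q_k}\,|r_j-r_{j+k}|^2. \tag{6}$$

Thus a long stretch of the path that barely moves contains a residual almost uncorrelated with the whole dictionary. Inequality (6) involves a single width and no condition number. This matters for kernels, whose eigenvalues may decay arbitrarily fast.

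On the other hand, a residual close to the noise has correlation at least of order $\sigma w_q$ with some atom. Comparing the two facts eliminates the width. We regard the design as fixed and use two conditions.

- **C1** The errors are i.i.d. with mean zero and variance $\sigma^2$, and $Ee^{t\varepsilon_1}\le e^{\kappa^2\sigma^2t^2/2}$ for all real $t$.
- **C2** The matrix $\mathbf K=(K(x_i,x_l))_{i,l}$ is nonsingular.

Condition C1 covers Gaussian and bounded errors. Condition C2 holds for strictly positive definite kernels at distinct points. Some such condition is needed, since the fit stops changing after $\operatorname{rank}\mathbf K$ steps.

**Theorem 1**—*Assume C1 and C2, and let $k_0\le k\le n$. With probability at least $1-2e^{-cq_k}$, where $c$ depends only on $\kappa$,*

$$\max\{\mathcal L_n(f_j),\ \mathcal L_n(f_{j'})\}\ge\frac{\sigma^2q_k}{512\,n} \tag{7}$$

*simultaneously for all $f^*$, all $j\ge0$, and all $j'\ge j+k$.*

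The error curve therefore has no long flat bottom. For large $s$, the steps with error below $\sigma^2s/n$ lie in an interval of length $O(s\log s/\log\log s)$. No choice of kernel or design avoids this.

**Remark 1:** The good performance at $k=n$ in Tables 1 and 2 of Xu et al. (2016) does not contradict Theorem 1. Almost all the corresponding training errors stay at the noise level, whereas $n$ exact steps interpolate the data. Finite precision is a plausible explanation. Our results concern exact arithmetic.

### 2.3 Sharpness and Degrees of Freedom

It is natural to suspect that $q_k$ in (7) could be replaced by a multiple of $k$. This fails already for $f^*=0$.

**Theorem 2**—*Let $f^*=0$ and let the errors be Gaussian. For every sufficiently large $k$ there is an $n\ge k$ with the following property. For any $n$ distinct design points, some continuous, strictly positive definite, universal kernel satisfies*

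$$E\mathcal L_n(f_k)\le C\sigma^2\psi(k)/n,$$

*where $C$ is an absolute constant.*

In the example, two preparatory steps remove the noise from a subspace of dimension $O(\psi(k))$ and locate a direction in which the remaining noise is very large. Each later atom comes in many versions, tilted slightly toward that direction. The greedy criterion selects the version whose tilt almost cancels the fresh noise.

Recall that the degrees of freedom of $f_k$ are $\mathrm{df}_k=\sigma^{-2}\sum_i\operatorname{cov}(f_k(x_i),y_i)$.

**Corollary 1**—*For $f^*=0$, Gaussian errors, and large $k$, the infimum of $\mathrm{df}_k$ over all $n\ge k$ and all kernels and designs satisfying C2 lies between $c\psi(k)$ and $C\psi(k)$.*

**Proof:** Here $\mathrm{df}_k=nE\mathcal L_n(f_k)/\sigma^2$ and $\mathcal L_n(f_0)=0$. Apply Theorem 1 with $j=0$, and Theorem 2. ∎

In the same setting, best subset selection of size $k$ always has at least $k$ degrees of freedom, because it fits at least as well as any fixed subset.

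### 2.4 Convergence Rate of PTR

We now return to random design and bound the error of the truncated output at each individual step.

- **C3** $|Y|\le M$, the law $\rho_X$ has no atoms, and $K$ is continuous and strictly positive definite.
- **C4** For some constant $B$, with probability tending to one, there is an $h=\sum_{g\in D}\beta_gg$ with $\sum_g|\beta_g|\le B$ and $\|f^*-h\|_\infty\le Bn^{-1/2}$.

Condition C3 implies C1 and, almost surely, C2. Theorem 2 of Xu et al. (2016) assumes bounded $Y$ and the existence of such an $h$ for all large $n$, with accuracy $Bn^{-r}$ for some $r>1/2$. It concludes that $E\mathcal L(\hat f_{k^*})=O(\sqrt{\log n/n})$. Their assumption implies C4.

**Theorem 3**—*Assume C3 and C4, and fix $\gamma\in(1/3,1)$. There is a $c>0$ such that, with probability tending to one, for all $n^\gamma\le k\le n$,*

$$\|y-\hat f_k\|_n^2\le\|y-f^*\|_n^2-\frac{c\,\psi(k)}n\qquad\text{and}\qquad\mathcal L_n(\hat f_k)\ge\frac{ck}{n\log^3n}. \tag{8}$$

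The usual uniform deviation bounds cannot transfer (8) to $\mathcal L$, because their remainder $k\log n/n$ is too large. A different argument works for the kernel and covariate distributions in the simulations of Xu et al. (2016).

**Theorem 4**—*In Theorem 3, suppose also that $\mathcal X=[0,1]$, that $\rho_X$ has a density bounded away from zero and infinity, and that $K(x,x')=\exp\{-(x-x')^2/\tau^2\}$. Then, with probability tending to one, for all $n^\gamma\le k\le n$,*

$$\mathcal L(\hat f_k)\ge\frac{ck}{n\log^{22}n}.$$

In this setting, every $f^*$ covered by the rate theorem of Xu et al. (2016), including $f^*=0$, therefore satisfies

$$E\mathcal L(\hat f_{k^*})=n^{-1/2+o(1)}.$$

**Remark 2:** Theorems 3 and 4 are uniform in $k$. They thus apply when $T$ in (3) is selected from a fixed finite set of positive values, by any data-dependent method.

## 3 Concluding Remarks

We have determined the least amount of noise that $k$ steps of OGA can fit. It has order $\sigma^2k\log\log k/\log k$, so a good kernel can reduce the in-sample cost of late termination by at most a logarithmic factor. In particular, a rule that runs for about $\sqrt n$ steps cannot exploit an easy problem beyond such factors.

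Three questions remain. The sample size in Theorem 2 is extremely large, and we do not know whether (4) is attained when $n$ is polynomial in $k$. The powers of $\log n$ in Theorems 3 and 4 have not been optimized. Finally, our lower bound for the generalization error covers only the Gaussian kernel on an interval.

## References

1. Barron A, Cohen A, Dahmen W, DeVore R. Approximation and learning by greedy algorithms. Ann Statist. 2008; 36:64–94.
2. Binev P, Cohen A, Dahmen W, DeVore R, Petrova G, Wojtaszczyk P. Convergence rates for greedy algorithms in reduced basis methods. SIAM J Math Anal. 2011; 43:1457–1472.
3. DeVore R, Petrova G, Wojtaszczyk P. Greedy algorithms for reduced bases in Banach spaces. Constr Approx. 2013; 37:455–466.
4. DeVore R, Temlyakov V. Some remarks on greedy algorithms. Adv Comput Math. 1996; 5:173–187.
5. Janson L, Fithian W, Hastie T. Effective degrees of freedom: a flawed metaphor. Biometrika. 2015; 102:479–485.
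6. Karhadkar K, Sietsema A, Needell D, Montúfar G. Harmful overfitting in Sobolev spaces. 2026; arXiv:2602.00825.
7. Li Y, Siegel J. Entropy-based convergence rates of greedy algorithms. Math Models Methods Appl Sci. 2024; arXiv:2304.13332.
8. Mikkelsen F, Hansen N. Degrees of freedom for piecewise Lipschitz estimators. Ann Inst Henri Poincaré Probab Stat. 2018; 54:819–841.
9. Perturbed triangular matrices have high rank: proof and applications. Preprint. 2026; arXiv:2612.14876.
10. Rakhlin A, Zhai X. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. Proc Conference on Learning Theory. 2019.
11. Rudelson M, Vershynin R. Hanson–Wright inequality and sub-Gaussian concentration. Electron Commun Probab. 2013; 18(82):1–9.
12. Siegel J, Xu J. Optimal convergence rates for the orthogonal greedy algorithm. IEEE Trans Inform Theory. 2022; 68:3354–3361.
13. Tibshirani RJ. Degrees of freedom and model search. Stat Sin. 2015; 25:1265–1296.
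14. Xu C, Lin S, Fang J, Li R. Prediction-based termination rule for greedy learning with massive data. Stat Sin. 2016; 26:841–860.
15. Ye J. On measuring and correcting the effects of data mining and model selection. J Amer Statist Assoc. 1998; 93:120–131.

## Appendix: Proofs of the Theoretical Results

Five lemmas precede the main proofs. We write $P_S$ for the orthogonal projection onto a subspace $S$. The first lemma is the Hanson–Wright inequality (Rudelson and Vershynin (2013), Theorem 1.1).

### Lemma 1

*Under C1, for every symmetric matrix $Q$ and $t>0$,*

$$P\{|\varepsilon^TQ\varepsilon-\sigma^2\operatorname{tr}Q|>\sigma^2t\}\le2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|_{op})\},$$

*where $c$ depends only on $\kappa$.*

### Lemma 2

*Assume C1 and C2, and let $1\le q<n$. With probability at least $1-2e^{-cq}$, every vector $r$ with $|r-\varepsilon|\le\sigma\sqrt q/4$ satisfies $\|r\|_D\ge\sigma w_q/4>0$.*

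**Proof:** By C2, $w_q>0$. Hence a matrix $\Sigma$ attaining (5) has rank greater than $q$, and there is a $t>0$ with $\sum_i\min\{\lambda_i(\Sigma)/t,1\}=q$. Let $Q$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min\{\lambda_i(\Sigma)/t,1\}$. Then

$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q=q,\qquad tQ\preceq\Sigma.$$

Necessarily $\lambda_{q+1}(\Sigma)\le t$, so $tq\ge w_q^2$. Lemma 1 gives $|Q^{1/2}\varepsilon|\ge\sigma\sqrt q/2$ with the stated probability. On this event,

$$\|r\|_D\ge(r^T\Sigma r)^{1/2}\ge\sqrt t\,\big(|Q^{1/2}\varepsilon|-|r-\varepsilon|\big)\ge\sigma\sqrt{tq}/4\ge\sigma w_q/4.\qquad∎$$

### Lemma 3

*Let $L\ge2$ be an integer, $A\ge2$ a power of two, $m$ a multiple of $A^{4L+2}$, and $N=Lm$. Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$. There are vectors $b_1,\dots,b_N$ and a subspace $W$ of dimension at most $m$ such that, for all $i$ and $j$:*

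*(a) $b_i-u_i\in\operatorname{span}\{u_1,\dots,u_{i-1}\}$, and $u_i$ is a combination of $b_1,\dots,b_i$ whose coefficients have absolute sum at most $N$;*

*(b) $|b_i|\le A^L$ and $\operatorname{dist}(b_i,W)\le2/A$;*

*(c) $|\langle b_i,u_1+\dots+u_j\rangle-1\{i\le j\}|\le1/A$ and $|P_W(u_1+\dots+u_j)|\le A$.*

**Proof:** Let $H$ be an orthogonal matrix of order $A^4$ with entries $\pm A^{-2}$, that is, a scaled Hadamard matrix. Let $\Pi=I-A^{-2}\mathbf 1\mathbf 1^T$ be the centering matrix of order $A^2$. For $1\le l\le L$, let $O_l=H^{\otimes l}\otimes I$, with the identity chosen so that $O_l$ has order $m/A^2$. For $l>l'$, the entries of $O_lO_{l'}^T$ are at most $A^{-2(l-l')}$ in absolute value.

Let $\tilde\Phi$ be the matrix with $m\times m$ blocks

$$\tilde\Phi_{ll'}=A^{l-l'}(O_lO_{l'}^T)\otimes\Pi,\qquad1\le l,l'\le L.$$

It is a block column times a block row, so its row space $W$ has dimension at most $m$. Let $\Phi$ agree with $\tilde\Phi$ below the block diagonal, with identity blocks on the diagonal and zeros above it. Take $b_i$ to be the $i$th row of $\Phi$.

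We have $\Phi=(I-\Psi)^{-1}$, where $\Psi$ consists of the blocks $\tilde\Phi_{l,l-1}$ alone. Each row of $\Phi^{-1}$ thus has absolute sum at most $1+A\sqrt m\le N$, which gives (a).

Rows of $\tilde\Phi_{ll'}$ have norm at most $A^{l-l'}$, and rows of $I-\Pi$ have norm $1/A$. Hence $|b_i|\le A^L$, and the squared distance between corresponding rows of $\Phi$ and $\tilde\Phi$ is at most $A^{-2}+\sum_{s\ge1}A^{-2s}\le4/A^2$. This gives (b).

Divide the coordinates into consecutive runs of length $A^2$. Each row of $\tilde\Phi$ sums to zero over each run, so only the last incomplete run contributes to either quantity in (c). The indicator of that run has norm at most $A$. Partial sums of a row of $\Pi$ lie in $[-1,1]$, so the run contributes at most $A^{l-l'}A^{-2(l-l')}\le1/A$ to a partial sum of $b_i-u_i$. ∎

Algorithm 1 makes sense for any compact dictionary $\mathcal A$ in a Euclidean space. Let $G_k(\mathcal A,y)$ be the supremum of $|f_k|^2$ over all ways of breaking ties.

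### Lemma 4

*Let compact sets $\mathcal A_s$ converge to $\mathcal A$ in Hausdorff distance. If $\|r_j\|_{\mathcal A}>0$ for all $j<k$ in every run on $(\mathcal A,y)$, then $\limsup_sG_k(\mathcal A_s,y)\le G_k(\mathcal A,y)$.*

**Proof:** Take runs approaching the upper limit, and pass step by step to subsequences along which the selected atoms converge. Suppose that the first $j$ limiting atoms form a run on $\mathcal A$ and that the residuals converge. The next limiting atom then maximizes the correlation with $r_j$. This correlation is nonzero, so the atom is linearly independent of the earlier ones, and the next projections converge as well. Induction gives the claim. ∎

### Lemma 5

*Let $\phi(t)=\min(t^2,1)$, and let $I_1,\dots,I_n$ divide $[0,1]$ into $n\ge2$ equal intervals. For every real polynomial $Q$ of degree at most $d$ and every $\Lambda\ge1$,*

$$\sum_l\sup_{I_l}\phi(Q)\le C\Lambda^3n\int_0^1\phi(Q)\,dx+\frac{Cd\log n}\Lambda.$$

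**Proof:** Assume $Q\ne0$. Put $\Lambda_l=\sum_\zeta\min\{1,1/(n\operatorname{dist}(\zeta,I_l))\}$, summing over the complex roots with multiplicity. Then $\sum_l\Lambda_l\le Cd\log n$. The intervals with $\Lambda_l>\Lambda$ therefore contribute at most $Cd\log n/\Lambda$.

On any other interval $I$, write $Q=Q_1Q_2$, where the real polynomial $Q_1$ collects the roots within $1/n$ of $I$. Then $\deg Q_1\le\Lambda$, and $|Q_2'/Q_2|\le n\Lambda$ on $I$. Choose a subinterval $J$ of length $1/(n\Lambda)$ containing a maximizer of $|Q|$ on $I$. On $J$, $|Q_2|$ varies by at most a factor $e$.

Markov's polynomial inequality gives $\max_J|Q_1'|\le2\Lambda^2|J|^{-1}\max_J|Q_1|$. So $|Q_1|\ge\frac12\max_J|Q_1|$ on a subinterval of length $|J|/(4\Lambda^2)$. There $|Q|\ge\sup_I|Q|/(2e)$, and hence $\sup_I\phi(Q)\le16e^2\Lambda^3n\int_I\phi(Q)$. ∎

### Proof of Proposition 1

Relabel the steps so that $j=0$. Put

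$$q=q_k,\qquad a_i=\|r_i\|_D,\qquad a=\min_{0\le i\le k}a_i,\qquad\Gamma=|r_0-r_k|^2.$$

Suppose that $a^2>8w_q^2\Gamma/q$. Call $i\in\{1,\dots,k\}$ bad if $a_{i-1}\le a\sqrt k<a_i$. Two consecutive indices cannot both be bad, so there is a set $J$ of $d=\lfloor k/2\rfloor$ indices that are not bad. For $i\in J$, define

$$v_i=\begin{cases}(r_{i-1}-r_i)/a_{i-1},&a_i\le a\sqrt k,\\(r_{i-1}-r_k)/a_{i-1},&\text{otherwise.}\end{cases}$$

In the second case $a_{i-1}>a\sqrt k$. The increments $r_{i-1}-r_i$ are mutually orthogonal, so

$$\sum_{i\in J}|v_i|^2\le\frac\Gamma{a^2}+\frac{k\Gamma}{ka^2}=\frac{2\Gamma}{a^2}. \tag{9}$$

Consider $U=(\langle v_i,g_l\rangle)_{i,l\in J}$. Since $r_i\perp g_l$ for $l\le i$, this matrix is triangular with diagonal entries $\pm1$. Its entries are bounded in absolute value by $1+\sqrt k$ in rows of the first kind, and by $1$ in rows of the second kind. Therefore

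$$|\det U|=1,\qquad\|U\|_{op}\le k^2.$$

Apply (5) to the uniform distribution on $\{g_l:l\in J\}$. The matrix with these columns is then a matrix of rank at most $q$ plus one of Frobenius norm at most $w_q\sqrt d$. The nuclear norm of a product is at most the product of the Frobenius norms. By (9), the $d-q$ smallest singular values of $U$ thus sum to at most

$$\sqrt{2\Gamma d}\,w_q/a\le\sqrt{qd}/2.$$

For large $k$ we have $1\le q\le d/2$, so their mean is at most $\sqrt{q/d}$. The arithmetic–geometric mean inequality yields

$$1=|\det U|\le k^{2q}(q/d)^{d/4}.$$

However, $2q\log k\le\frac1{10}k\log\log k$, while $\frac d4\log(d/q)=(\frac18+o(1))k\log\log k$. This is a contradiction once $k$ exceeds an absolute constant. ∎

### Proof of Theorem 1

Work on the event of Lemma 2 with $q=q_k$, which does not depend on $f^*$. Let $\rho^2$ be $n$ times the left side of (7), and suppose that $\rho^2<\sigma^2q/512$. For every $i$,

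$$|r_i-\varepsilon|^2=n\mathcal L_n(f_i)=|P_i\varepsilon|^2+|(I-P_i)f^*|^2.$$

The first term on the right is nondecreasing in $i$, and the second is nonincreasing. Hence $|r_i-\varepsilon|^2\le2\rho^2\le\sigma^2q/16$ for $j\le i\le j'$. Also $|r_j-r_{j+k}|\le|r_j-r_{j'}|\le2\rho$. Lemma 2 and Proposition 1 now give

$$\sigma^2w_q^2/16\le32w_q^2\rho^2/q.$$

Since $w_q>0$, this contradicts the assumption on $\rho$. ∎

### Proof of Theorem 2

By scaling, take $\sigma=1$. Let $L=\lfloor\log k/(10\log\log k)\rfloor$, and let $A$ be the power of two in $[L^2,2L^2)$. Since $A^{4L+2}=k^{0.8+o(1)}$, it has a multiple $m\in[k/L,2k/L]$. Then $N=Lm\in[k,2k]$ and $m=O(\psi(k))$. All asymptotic notation below refers to $k\to\infty$ and is uniform in the indices.

*Step 1: a compact dictionary.* Take $b_i$ and $W$ from Lemma 3. Form the orthogonal sums

$$\mathcal H=\mathbb Ru_0\oplus\mathbb R^N\oplus W'\oplus Z,\qquad F=\mathbb Ru_0\oplus W\oplus W',$$

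where $|u_0|=1$, $\dim W'=m$, and $\dim Z=\nu=N^{20}$. Put $b_0=u_0$, $s_j=u_0+\dots+u_j$, and $\eta=(L\nu)^{-1/2}$. The dictionary $\mathcal A$ spans $\mathcal H$ and has three types of atoms:

- (I) $A^{-2}v$, for unit vectors $v\in F$;
- (II) $(u_0+\eta v)/4$, for unit vectors $v\in Z$;
- (III) $e^\theta(b_i-b_{i-1}+\theta u_0)$, for $1\le i\le N$ and $|\theta|\le1/4$.

Let $y$ be standard Gaussian in $\mathcal H$. Put $z=\eta|P_Zy|$ and $t=10\sqrt{\log N}$. Let $\Omega$ be the event on which

$$|P_{W'}y|^2\ge3m/4,\qquad|P_Fy|^2\le3m,\qquad\tfrac12\le z\sqrt L\le2,$$

and on which $|\langle y,v\rangle|\le t|v|$ for all $v\in\{b_i,\ b_i-P_Fb_i,\ P_Fs_i:0\le i\le N\}$. Gaussian and chi-square tail bounds give $P(\Omega^c)\le N^{-40}$. Since $t=O(\sqrt{L\log L})$, on $\Omega$ we have $t/A=o(z)$ and $tz=O(A)$.

We show that, on $\Omega$, every run has nonzero maximal correlations for $N+2$ steps and satisfies

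$$|f_{N+2}|^2\le Cm. \tag{10}$$

*Step 2: the first two selections.* Initially the best correlation of type I is $A^{-2}|P_Fy|\ge A^{2L-1}/2$, while the other types give at most $3tA^L$. The first atom is therefore parallel to $\xi=P_Fy/|P_Fy|$, and the residual becomes $y'=y-P_Fy$.

Type I now has correlation zero, and type III has $O(t/A)=o(z)$ by Lemma 3(b). Type II attains $z/4$, at $v=\pm v_0$ with $v_0=P_Zy/|P_Zy|$. Replacing $y$ by $-y$ preserves both $\Omega$ and the possible selections, so we may assume that the second atom is $(u_0+\eta v_0)/4$.

*Step 3: the active spaces.* Suppose that the next $j$ atoms are of type III, with indices $1,\dots,j$ and parameters $\theta_1,\dots,\theta_j$. Define a linear functional $\ell$ on $\operatorname{span}\{u_0,\dots,u_j\}$ by

$$\ell(u_0)=1,\qquad\ell(b_i-b_{i-1}+\theta_iu_0)=0\quad(1\le i\le j).$$

Then $|\ell(b_i)|\le N$, and Lemma 3(a) gives $|\ell(u_i)|\le N^2$. With $\tilde u_i=u_i+\eta\ell(u_i)v_0$, the active space is

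$$V_j=\operatorname{span}\{\xi,\tilde u_0,\dots,\tilde u_j\},\qquad V_{-1}=\operatorname{span}\{\xi\}.$$

For $j\ge1$, the last selected atom equals $e^{\theta_j}\tilde u_j$ modulo $V_{j-1}$. Let $p_j$ be the component of $\tilde u_j$ orthogonal to $V_{j-1}$.

Write $\xi_i=\langle\xi,u_i\rangle$, $\xi_{>j}=\xi-\sum_{i\le j}\xi_iu_i$, and $\omega_j=|\xi_{>j}|^2$. The component of $\xi$ in $W'$ ensures that $1/4\le\omega_j\le1$.

If each $\tilde u_i$ were replaced by $u_i$, then $p_j$ would be $u_j-\xi_j\xi_{>j-1}/\omega_{j-1}$, with squared norm $\omega_j/\omega_{j-1}$. The Gram matrix of $\xi,u_0,\dots,u_j$ has least eigenvalue at least $1-\sqrt3/2$. The replacement changes the matrix with these columns by at most $\eta N^3$ in norm, and hence changes the projections by $O(\eta N^3)$. Thus

$$p_j/|p_j|^2=u_j-\xi_j\xi_{>j}/\omega_j+O(\eta N^3). \tag{11}$$

The vector $\sum_{i\le j}\xi_i\xi_{>i}/\omega_i$ is obtained from $\xi$ by multiplying each of its orthogonal components $\xi_0u_0,\dots,\xi_ju_j,\xi_{>j}$ by a partial sum of the numbers $\xi_i/\omega_i$. The weights $1/\omega_i$ increase within $[1,4]$. Summation by parts and Lemma 3(c) therefore give

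$$\Big|\sum_{i\le j}\xi_i\xi_{>i}/\omega_i\Big|\le8\max_i|\langle\xi,s_i\rangle|=O(tA/\sqrt m)=O(tA^{-2L}). \tag{12}$$

*Step 4: the remaining selections.* Let $R_j=r_{j+2}$, so that $R_{-1}=y'$. We prove by induction that the selections have the form assumed in Step 3, and that

$$R_j=R_{j-1}-\zeta_jp_j/|p_j|^2,\qquad|\zeta_j-z|\le\eta. \tag{13}$$

For $j=0$ this holds with $\zeta_0=z$. If it holds up to $j$, then (11) and (12) yield

$$R_j=y'-zs_j+O(A^{1-2L}). \tag{14}$$

The implied constant is absolute, so the remainder has norm at most one. By Lemma 3(b) and (c),

$$\langle R_j,b_i\rangle=-z\,1\{i\le j\}+o(z),\qquad0\le i\le N.$$

Put $\zeta=-\langle R_j,u_0\rangle$. Since $R_j\perp u_0+\eta v_0$, we have $\zeta=\eta\langle R_j,v_0\rangle$, and (14) gives $|\zeta-z|\le\eta$.

Let $j<N$. The correlations of $R_j$ with the three types are as follows.

- Type I gives at most $A^{-2}(2Az+1)=o(z)$ in absolute value.
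- Type II gives at most $(\zeta+z+\eta)/4=z/2+o(z)$ in absolute value.
- Type III gives $\zeta e^\theta(1\{i=j+1\}+\delta_i-\theta)$, where $\delta_i=o(1)$ does not depend on $\theta$.

For $i\ne j+1$, the last expression is below $z/2$ in absolute value. For $i=j+1$ it is positive, and its unique maximum is at $\theta=\delta_{j+1}$, where it equals $\zeta e^\theta=(1+o(1))z$.

This atom is therefore selected. It equals $e^\theta p_{j+1}$ modulo $V_j$, so $\langle R_j,p_{j+1}\rangle=\zeta$. This proves (13) for $j+1$.

Taking $j=N$ in (14) gives $f_{N+2}=P_Fy+zs_N+O(1)$. Since $z^2|s_N|^2\le4(N+1)/L$, (10) follows.

*Step 5: a finite normalized basis.* We always have $|f_{N+2}|^2\le|y|^2$, and the Cauchy–Schwarz inequality gives $E(|y|^2;\Omega^c)=O(1)$. Apply Lemma 4 and the reverse Fatou lemma to increasingly dense finite subsets of $\mathcal A$. This gives a finite spanning set $\mathcal A'$ with $EG_{N+2}(\mathcal A',y)\le Cm$.

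Add a plane orthogonal to $\mathcal H$, with orthonormal basis $o_1,o_2$, and extend $y$ by independent Gaussian coordinates. For $\alpha=1/\dim\mathcal H$ and small $\delta>0$, consider the unit vectors

$$g_\pm=o_1\cos\alpha\pm o_2\sin\alpha,\qquad(1-\delta^2|a|^2)^{1/2}o_1+\delta a\quad(a\in\mathcal A').$$

Outside an event of probability $\alpha/\pi$, the planar part of $y$ makes an angle greater than $\alpha/2$ with the line $\mathbb Ro_1$. Then, almost surely, one of $g_\pm$ is selected first for all sufficiently small $\delta$. The other is selected second, because $\sin2\alpha>\sin\alpha$. From then on, the run is a run on $\mathcal A'$.

The exceptional event is independent of $|y|$, so it contributes $O(1)$ to the expectation. By the reverse Fatou lemma, $EG_{N+4}\le Cm$ for some $\delta>0$.

Let $n$ be the number of these unit vectors. Embed their span in $\mathbb R^n$, and extend $y$ to a standard Gaussian vector there. The span has dimension greater than $N+4$, so the hypothesis of Lemma 4 holds almost surely for $N+4$ steps. By Lemma 4 and the reverse Fatou lemma again, a sufficiently small perturbation to $n$ linearly independent unit vectors still has $EG_{N+4}\le Cm$.

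*Step 6: the kernel.* Write the matrix with these columns in polar form $OS$, with $O$ orthogonal and $S$ positive definite. The columns of $S$ are unit vectors. By rotation invariance, they satisfy the same bound.

Let $K_0$ be a Gaussian kernel, with matrix $\mathbf K_0$ at the given design points. Choose $\beta>0$ with $S-\beta\mathbf K_0\succeq0$, and continuous functions $\varphi_i$ with $\varphi_i(x_l)=1\{i=l\}$. Set

$$K(x,x')=\beta K_0(x,x')+\sum_{i,l}(S-\beta\mathbf K_0)_{il}\,\varphi_i(x)\varphi_l(x').$$

This kernel is continuous and has kernel matrix $S$. It dominates $\beta K_0$, so it is strictly positive definite and universal. Finally,

$$nE\mathcal L_n(f_k)=E|f_k|^2\le E|f_{N+4}|^2\le C\psi(k).\qquad∎$$

### Proof of Theorem 3

Constants may now depend on the model and on $\gamma$. We first bound the widths.

By C3 and compactness, $K(x,x')\ge c$ whenever $|x-x'|\le\delta$, for some $\delta>0$. Cover the support of $\rho_X$ by finitely many balls of radius $\delta/2$ and positive mass. The law of large numbers then gives $\min_i\|K(x_i,\cdot)\|_n\ge c$ with probability tending to one.

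The squared distance from the $i$th column of $\mathbf K$ to the span of its $q$ leading eigenvectors is at most $\lambda_{q+1}(\mathbf K)\mathbf K_{ii}\le Cn/q$. Hence

$$w_q^2\le Cn/q. \tag{15}$$

Condition on a design for which (15) holds and the function $h$ of C4 exists. Put $\varepsilon'=y-h$. Then $|\varepsilon'-\varepsilon|\le B$, and Chebyshev's inequality gives $|\varepsilon'|^2\le|\varepsilon|^2+\log n$ with probability tending to one.

The sequence $e_j=|r_j|^2-|\varepsilon'|^2$ is nonincreasing, and $e_0\le M^2n$. Since $r_j\perp f_j$,

$$e_j+|r_j-\varepsilon'|^2=2\langle r_j,h\rangle\le2B\|r_j\|_D. \tag{16}$$

Fix $\gamma'\in(1/3,\gamma)$ and an integer $S$ with $\gamma'(3-2^{1-S})\ge1$. For $n^\gamma\le k\le n$, put $k'=\lfloor k/(S+3)\rfloor$ and $q=q_{k'}$. For large $n$, $q\ge n^{\gamma'}$ and $q\ge c\psi(k)$. By a union bound, the conclusion of Theorem 1 holds for all these $k'$ with probability tending to one.

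Suppose that $e_k\ge-\sigma^2q/600$. By Proposition 1 and (15), each window $[(s-1)k',sk']$ with $1\le s\le S+3$ contains an index $j_s$ such that

$$\|r_{j_s}\|_D\le Cq^{-1}\big\{n\,(\max(e_{(s-1)k'},0)+q)\big\}^{1/2}. \tag{17}$$

By (16), $e_{sk'}\le2B\|r_{j_s}\|_D$. Since $\sqrt{n/q}=o(q)$, induction on $s$ gives

$$e_{sk'}\le C_s\big(nq^{-2+2^{1-s}}+q\big).$$

In particular $e_{Sk'}\le Cq$, so the right side of (17) is $o(q)$ for $s=S+1$ and $s=S+3$. For these two values of $s$, (16) gives

$$n\mathcal L_n(f_{j_s})=|r_{j_s}-\varepsilon|^2\le(\sigma^2/600+o(1))\,q.$$

The two indices are at least $k'$ apart, which contradicts Theorem 1. Hence $e_k<-\sigma^2q/600$. Truncation does not increase the training error, so the first inequality in (8) follows.

Put $\Delta=\hat f_k-f^*$. Expanding that inequality gives

$$2\langle\varepsilon,\Delta\rangle\ge c\psi(k). \tag{18}$$

There are at most $n^k$ choices of $k$ atoms. As $f$ ranges over their span, the sets $\{i:f(x_i)>M\}$ form a class of VC dimension at most $k+1$. By Sauer's lemma there are at most $(n+1)^{k+1}$ such sets, and the same holds for $\{i:f(x_i)<-M\}$.

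Once the atoms and these two sets are fixed, $\Delta$ lies in a fixed subspace of dimension at most $k+1$. Apply Lemma 1 to the projections onto these $e^{O(k\log n)}$ subspaces, and take a union bound over them and over $k$. With probability tending to one,

$$\langle\varepsilon,\Delta\rangle\le C\sqrt{k\log n}\,|\Delta|.$$

With (18), this gives $|\Delta|^2\ge c\psi(k)^2/(k\log n)\ge ck/\log^3n$. ∎

### Proof of Theorem 4

With probability tending to one, the design points are at least $n^{-3}$ apart, and each interval $I_l$ of Lemma 5 contains at most $\log n$ of them. We work on this event and on those of the preceding proof.

Consider any $k'\le k$ design points. Keep the first $k'$ terms of

$$K(x,x')=e^{-(x^2+x'^2)/\tau^2}\sum_{j\ge0}\frac{(2xx'/\tau^2)^j}{j!},$$

noting that every term is a nonnegative definite kernel. The entries of the inverse Vandermonde matrix are coefficients of Lagrange polynomials, and so are at most $(2n^3)^k$ in absolute value. It follows that the kernel matrix of these points has least eigenvalue at least $n^{-Ck}$.

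Since $|f_k|\le|y|\le M\sqrt n$, the coefficients of $f_k$ are at most $n^{Ck}$ in absolute value. The entire function $f_k-h$ is therefore bounded by $n^{Ck}$ on the complex disc of radius two about the origin. Truncating its Taylor series gives a real polynomial $Q$ of degree $O(k\log n)$ with

$$\sup_{[0,1]}|f_k-f^*-Q|\le(B+1)n^{-1/2}. \tag{19}$$

The noise is centered, nondegenerate, and independent of $X$. So $|Y|\le M$ forces $|f^*|\le M-c$ almost everywhere, and consequently

$$c\,\phi(f_k-f^*)\le(\hat f_k-f^*)^2\le C\phi(f_k-f^*).$$

Also $\phi(s)\le2\phi(t)+2(s-t)^2$ for all real $s$ and $t$. Combining these facts with (19), Lemma 5, and the lower bound on the density gives

$$n\mathcal L_n(\hat f_k)\le C\log n\,\Big\{\Lambda^3\big(n\mathcal L(\hat f_k)+1\big)+\frac{k\log^2n}\Lambda\Big\}.$$

By Theorem 3, the left side is at least $ck/\log^3n$. Take $\Lambda$ to be a sufficiently large multiple of $\log^6n$, so that the last term contributes at most half of this. Then $n\mathcal L(\hat f_k)+1\ge ck/\log^{22}n$. Since $k\ge n^\gamma$, the additive constant can be absorbed. ∎
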